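# TRUNCATED BACKPROPAGATION SHRINKS THE EFFECTIVE SIZE OF LOOPED NETWORKS IN THE LAZY REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated backpropagation trains a looped network through only the last $K$ of its $C$ iterations. We determine what this costs for linearized (lazy) training with squared loss, when the number of examples $n$ is proportional to the number of parameters $p$ and the number of steps is fixed as $p$ grows. Under regularity conditions, the cost is set by the canonical correlations between full and truncated per-example gradients. Let $\gamma$ be their mean square. On random labels, the best loss that any smooth first-order optimizer reaches in $T$ steps equals the best loss of full backpropagation with $\gamma p$ parameters. We also obtain the optimal test error and sample threshold for a Gaussian teacher. We verify the conditions for nonlinear loops with a smooth odd activation, Gaussian inputs and readouts, and scaled Haar orthogonal weights. At critical gain, $\gamma=\Theta(K/C)$, and $\gamma=K/C$ if the activation has no linear component. In the latter case, the limiting loss of truncated gradient descent on random labels grows exponentially for every step size when $K/C<n/p<C/K$, although the initial gradient cosine is $\sqrt{K/C}$. Thus, a truncated gradient that points downhill can still leave most of a network's capacity out of reach.

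## 1 INTRODUCTION

A looped network applies one block of weights many times (Dehghani et al., 2019). Storing every application is expensive, so recurrent-depth models often backpropagate through only the last $K$ of $C$ iterations (Williams & Peng, 1990; Geiping et al., 2025; Wang et al., 2025). The resulting update is biased, and its theory has mostly asked whether it still points downhill. Anonymous (2026) show in an eight-parameter loop that it can point almost exactly uphill, in a region whose volume decays exponentially with depth. They give repairs based on block weights and data moments, and observe that restoring omitted derivatives works better than rescaling. Empirically, Xiong et al. (2026) describe truncation as a discount on an effective parameter count.

These findings raise a question that alignment at a point does not answer. How much can a network fit or learn from truncated gradients, if the optimizer and the repair are chosen as well as possible?

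We answer this question for linearized training with squared loss, $n/p\to\alpha$, and a fixed number $T$ of steps. Let $\gamma$ be the mean squared canonical correlation between the full and truncated gradients of an example. The best achievable loss on random labels, relative to the initial loss, is

$$\Big(1+\frac{\gamma p}{n}+\dots+\Big(\frac{\gamma p}{n}\Big)^{T}\Big)^{-1}.$$

Full backpropagation has $\gamma=1$. At every step count, truncation therefore has the same effect as keeping a fraction $\gamma$ of the parameters.

We make three contributions in this regime. ♠ **Exact limits.** Under Assumption 2.1, we determine the optimal training loss on random labels and the optimal test error for a Gaussian teacher. The lower bounds cover momentum, block reweighting, preconditioning, and damped forms of Adam and Muon. ♥ **The effective fraction of a loop.** For a class of wide nonlinear loops with random orthogonal weights at critical gain, we prove $\gamma=\Theta(K/C)$, with $\gamma=K/C$ for activations without a linear component. ♣ **Failure despite alignment.** For isotropic gradients, the limiting loss of gradient descent diverges when $\gamma<\alpha<1/\gamma$. For Gaussian gradients, the capacity bound extends to arbitrary algorithms and to a number of passes linear in $p$.

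## 2 Preliminaries

### 2.1 Forward computation and gradients

An example consists of an input $x$, an initial state $h_0$, and a readout direction $u$. These are independent standard Gaussian vectors in $\mathbb R^d$. For a fixed $\sigma\in(0,1)$, the loop computes

$$z_t=Wh_{t-1}+\sqrt{1-\sigma^2}\,x,\qquad h_t=\phi(z_t),\qquad f_W=d^{-1}u^\top h_C,\tag{1}$$

for $t=1,\dots,C$. The shared matrix $W$ has $p=d^2$ entries. The activation $\phi$ is odd, nonlinear, and twice continuously differentiable, with $\phi'$ and $\phi''$ bounded. We normalize it so that $\mathbb E\phi(Z)^2=1$ for $Z\sim N(0,1)$. A multiple of $\tanh$ is an example.

Put $D_t=\operatorname{diag}\phi'(z_t)$ and $J_t=D_CWD_{C-1}\cdots WD_t$. The contribution of iteration $t$, the full gradient of $f_W$, and its truncated gradient are

$$g_t=d^{-1}(J_t^\top u)\otimes h_{t-1},\qquad a=\sum_{t=1}^Cg_t,\qquad b=\sum_{t>C-K}g_t.\tag{2}$$

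We evaluate them at a base point $W_0$. Theorems 3.1 and 3.2 use only the law of $(a,b)$, so they apply to any architecture and backward rule satisfying Assumption 2.1.

### 2.2 Canonical correlations

Let $(a_i,b_i)$, $i\le n$, be independent copies of $(a,b)$, stacked as the rows of $A,B\in\mathbb R^{n\times p}$. Define

$$\Sigma_a=p\,\mathbb E aa^\top,\qquad \Sigma_b=p\,\mathbb E bb^\top,\qquad \Sigma_{ab}=\Sigma_{ba}^\top=p\,\mathbb E ab^\top,\tag{3}$$

and $\langle v,v'\rangle_a=v^\top\Sigma_av'$. Vectors carry the Euclidean norm and matrices the operator norm, except that parameter displacements are treated as vectors.

For random $X$, we write $X=O(\delta)$ if every moment of $\|X\|/\delta$ is bounded as $p\to\infty$, and $X=o(\delta)$ if every moment tends to zero. The symbol $o_{\mathbb P}(1)$ denotes convergence to zero in probability. The normalized trace is $\overline{\operatorname{tr}}$, and $M\simeq M'$ means $\overline{\operatorname{tr}}\,(M-M')(M-M')^\top\to0$.

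**Assumption 2.1** (Regular gradients)**.** The ratio $n/p$ tends to $\alpha\in(0,\infty)$, and the following hold for $g,g'\in\{a,b\}$.

1. $\|A\|+\|B\|=O(1)$, and $\langle g,v\rangle=O(p^{-1/2})$ uniformly over deterministic unit vectors $v$.
2. $\operatorname{Var}(g^\top Qg')\to0$ uniformly over deterministic $Q$ with $\|Q\|\le1$.
3. For some fixed $\lambda>0$, the matrices $\Sigma_a$ and $\Sigma_b$ have $o(p)$ eigenvalues below $\lambda$. Negative powers are taken after raising these eigenvalues to $\lambda$. The empirical law of the squared singular values of $\Sigma_a^{-1/2}\Sigma_{ab}\Sigma_b^{-1/2}$ converges to a law $\nu$ on $[0,1]$.

These singular values are the canonical correlations of $a$ and $b$ (Hotelling, 1936). We call $\gamma=\int x\,d\nu(x)$ the *effective fraction*. Full backpropagation has $b=a$ and $\nu=\delta_1$. We call the gradients *isotropic* if

$$\Sigma_a\simeq I,\qquad \Sigma_b\simeq\Sigma_{ab}\simeq\gamma I.\tag{4}$$

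### 2.3 Tasks and optimizers

The linearized model predicts $a_i^\top\theta$ at displacement $\theta$, and its training loss is $\|y-A\theta\|^2$. We consider two tasks.

- **Memorization.** The labels $y_i=\pm n^{-1/2}$ have independent uniform signs, independent of the examples.
- **Learning.** The labels are $y=A\theta^*$ for an independent teacher $\theta^*\sim N(0,\Sigma_a^{-1}/p)$. The test error is $\|\theta^*-\theta\|_a^2$.

At $\theta=0$, the memorization loss equals one and the test error tends to one.

An *optimizer* starts at $\theta_0=0$ and computes

$$G_t=\sum_{i\in\mathcal B_t}b_i\,(y_i-a_i^\top\theta_t),\qquad \theta_{t+1}=\Phi_{t+1}(G_0,\dots,G_t).\tag{5}$$

The batches $\mathcal B_t$ are fixed in advance. The maps $\Phi_t$ may depend on $W_0$ and on the law of $(a,b)$, but not on the sample or the teacher. For a constant $L$ independent of $p$, we require $\|\Phi_t(0)\|\le L$, $\|D\Phi_t\|\le L$, and

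$$\|D\Phi_t(v+h)-D\Phi_t(v)\|\le L\big(p^{1/4}\|h\|+p^{1/2}\|h\|_\infty\big).\tag{6}$$

An optimizer is *linear* if every $\Phi_t$ is linear and every batch is the whole sample.

Bounded affine maps satisfy (6). They include momentum, block weights, preconditioners, and affine corrections built from moments of the input distribution. The second term of (6) admits Adam's entrywise step $p^{-1/2}m_j(v_j+\epsilon/p)^{-1/2}$ for fixed $\epsilon>0$. The first admits the damped Muon step $M(\epsilon I+dM^\top M)^{-1/2}$ on a $d\times d$ momentum matrix.

## 3 Truncation as a Loss of Parameters and Data

We first give the optimal performance on the two tasks in terms of $\nu$. We then evaluate $\nu$ for the loop (1). Throughout, $\ell_T(r)=(1+r+\dots+r^T)^{-1}$.

### 3.1 The number of labels that can be fitted

A single step shows the mechanism. For isotropic gradients, the update $\eta B^\top y$ removes a fraction $\eta\gamma$ of each example's own residual. It also disturbs the other examples, with total energy $\eta^2\alpha\gamma$. The loss becomes $(1-\eta\gamma)^2+\eta^2\alpha\gamma$, whose minimum is $\ell_1(\gamma/\alpha)$. The next theorem shows that further steps and nonlinear processing leave $\gamma/\alpha$ as the only relevant quantity.

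**Theorem 3.1** (Exact capacity)**.** *Under Assumption 2.1, fix $T$ and consider memorization. Every optimizer satisfies*

$$\|y-A\theta_T\|^2\ \ge\ \ell_T(\gamma/\alpha)-o_{\mathbb P}(1),\tag{7}$$

*and a linear optimizer attains this value up to $o_{\mathbb P}(1)$.*

As $T\to\infty$, the optimal loss tends to $\max\{0,1-\gamma/\alpha\}$. For $\gamma<\alpha<1$, full backpropagation reduces the loss geometrically, while every optimizer using truncated gradients stays above a positive floor. Reweighting and preconditioning can help to reach this floor. Going below it with an optimizer in our class requires changing $b$, for example by restoring omitted derivatives. The proof is in Appendix A.3.

### 3.2 The number of examples needed to learn

Define

$$\mathcal E_0=1,\qquad \mathcal E_{t+1}=\int\frac{\mathcal E_t}{\mathcal E_t+\alpha x}\,d\nu(x).\tag{8}$$

**Theorem 3.2** (Exact test error)**.** *Under Assumption 2.1, fix $T$ and consider learning. Every optimizer has test error at least $\mathcal E_T-o_{\mathbb P}(1)$, and a linear optimizer attains $\mathcal E_T+o_{\mathbb P}(1)$. Moreover, $\mathcal E_T\ge\ell_T(\gamma\alpha)$, with equality if $\nu=\delta_\gamma$. Finally, $\mathcal E_T\to0$ as $T\to\infty$ if and only if $\alpha\ge\int x^{-1}d\nu(x)$.*

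Truncated backpropagation on $n$ examples is therefore at best as accurate as full backpropagation on $\gamma n$ examples. The arithmetic mean of $\nu$ multiplies the capacity, and the harmonic mean divides the sample threshold. The proof is in Appendix A.4.

### 3.3 The effective fraction of a nonlinear loop

Put $\mu=\mathbb E\phi'(Z)$ and $\chi=\sigma^2\mathbb E\phi'(Z)^2$. The number $\chi$ is the squared gain of the backward signal per iteration. Since $\mathbb E\phi'(Z)^2>1$ by the Gaussian Poincaré inequality, one admissible $\sigma$ gives the *critical gain* $\chi=1$. Let

$$\gamma_0=\frac{1+\chi+\dots+\chi^{K-1}}{1+\chi+\dots+\chi^{C-1}}.$$

**Theorem 3.3** (Effective fraction of a loop)**.** *Fix $1\le K\le C$ and let $W_0=\sigma O$ with $O$ Haar orthogonal. Let $d\to\infty$ with $n/d^2\to\alpha$. Conditionally on $O$, the gradients (2) satisfy parts 1 and 2 of Assumption 2.1 uniformly. Part 3 holds in probability, with a deterministic $\nu$. For a constant $c>0$ depending only on $\phi$ and $\sigma$,*

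$$c\gamma_0\le\gamma\le\min\{\gamma_0/c,\ 1-c(1-\gamma_0)\}.\tag{9}$$

*If $\mu=0$, then $\nu=\delta_{\gamma_0}$, and the gradients are isotropic after a constant rescaling of the output.*

Passing to almost surely convergent subsequences shows that Theorems 3.1 and 3.2 apply to the loop. Every proper truncation loses capacity. At critical gain the capacity is $\Theta(pK/C)$ labels, and learning requires $\Omega(pC/K)$ examples.

If also $\mu=0$, as for a multiple of $\sin z-e^{-1/2}z$, these numbers are exactly $pK/C$ and $pC/K$. Matching the test error of full backpropagation at the same $T$ then takes $C/K$ times as many examples. This cancels the backward computation that truncation saves in a full-batch step.

The linearization describes the network itself when the required change of the weights is small, as in Chizat et al. (2019).

**Proposition 3.4** (The nonlinear network)**.** *In the setting of Theorem 3.3, let $\varepsilon=o(d^{-3/2})$. Train (1) with weights $W_0+\varepsilon\theta$ and targets $f_{W_0}+\varepsilon y_i$ or $f_{W_0+\varepsilon\theta^*}$. Divide residuals by $\varepsilon$, and define the test error as $p$ times the mean squared residual on a fresh example. For every optimizer and fixed $T$, the iterates, training loss, and test error differ from their linearized values by $o_{\mathbb P}(1)$.*

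Appendix B proves both statements.

## 4 Do Positive Alignment or More Passes Protect Training?

### 4.1 Positive alignment does not prevent divergence

The optimal method of Theorem 3.1 is tuned to $\alpha$ and $\gamma$. Ordinary gradient descent does much worse once capacity is exceeded. Let $\mathrm{MP}_\alpha$ be the Marchenko–Pastur law with mean one and variance $\alpha$, and let $q_k$ be its orthonormal polynomials.

**Theorem 4.1** (A window of divergence)**.** *Suppose Assumption 2.1 and (4) hold with $0<\gamma<1$. In memorization, the initial gradients satisfy $\cos(A^\top y,B^\top y)\to\sqrt\gamma$ in probability. For every fixed polynomial $F$,*

$$\|F(AB^\top/\gamma)\,y\|^2=\sum_{k\ge0}\gamma^{-k}\Big(\int Fq_k\,d\mathrm{MP}_\alpha\Big)^2+o_{\mathbb P}(1).\tag{10}$$

*Let $L_T$ be the limiting loss after $T$ full-batch steps $\theta_{t+1}=\theta_t+\eta G_t+\beta(\theta_t-\theta_{t-1})$, where $\theta_{-1}=0$.*

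1. *If $\gamma<\alpha<1/\gamma$, there is $c>0$ such that $L_T\ge c(1+c\eta)^{2T}$ for all $\eta>0$ and $\beta\ge0$.*
2. *If $\alpha<\gamma$, $\beta=0$, and $\eta>0$ is small enough, then $L_T\to0$.*
3. *If $\alpha>1/\gamma$, $\beta=0$, and $\eta>0$ is small enough, then $L_T\to(1-1/\alpha)^2/(1-1/(\alpha\gamma))$.*

Truncation thus multiplies the energy in the $k$-th polynomial mode by $\gamma^{-k}$. For a critical loop with $\mu=0$ and half of its iterations retained, divergence occurs for $1/2<n/p<2$. Yet the probability that the initial update is an ascent direction tends to zero. The proof is in Appendix C.1.

### 4.2 Linearly many passes in the Gaussian case

For Gaussian gradients, both the smoothness condition and the fixed step count can be removed from the capacity bound.

**Proposition 4.2** (Arbitrary algorithms)**.** *Let $A=\sqrt\gamma B+\sqrt{1-\gamma}\,B'$, where $B$ and $B'$ have independent $N(0,1/p)$ entries and $n/p\to\alpha>\gamma$. Fix a unit vector $y$. For every $\delta>0$ there is $c>0$ with the following property. Any algorithm that accesses the matrices through at most $cp$ adaptive products $Av$ or $B^\top u$ returns a $\theta$ with $\|y-A\theta\|^2\ge1-\gamma/\alpha-\delta$, with probability tending to one.*

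For $\gamma<\alpha<1$, a fixed positive loss below the floor therefore takes a bounded number of exact passes but $\Omega(p)$ truncated ones. The proof is in Appendix C.2.

## 5 Related Work

**Truncated backpropagation.** Earlier analyses bound the gradient bias or give conditions for descent and convergence (Aicher et al., 2020; Geng et al., 2021; Fung et al., 2022; Gelphman et al., 2026). Anonymous (2026) describe the geometry of the ascent region, and their comparison of reweighting with restoration motivated our question. Merin (2026) measures the discarded gradient in looped language models, and Xiong et al. (2026) fit an effective-parameter law. Our theorems bound what a whole class of optimizers can achieve. We do not claim that they predict the constants of that empirical law.

**Optimal first-order methods.** Celentano et al. (2020) and Montanari & Wu (2022) prove optimality of approximate message passing for designs with independent entries and an exact transpose. The curve $\ell_T$ at $\gamma=1$ is known for Krylov and momentum methods (Pedregosa & Scieur, 2020; Paquette & Trogdon, 2023). Our optimal methods use the memory correction of message passing (Donoho et al., 2009), and our proofs use leave-one-out expansions (El Karoui, 2018). Dual certificates for message-passing lower bounds also appear in Fu et al. (2026). Here the backward matrix differs from the forward one, and its rows are gradients of a nonlinear network with tied weights. Benigni & Paquette (2025) study the spectrum of the symmetric tangent kernel with $n$ proportional to $p$.

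**Inexact transposes.** Unmatched backprojectors can destabilize iterative reconstruction (Dong et al., 2019), and Dereziński et al. (2026) and Halikias et al. (2026) prove lower bounds when no transpose is available. For correlated complex Gaussian matrices, Akemann et al. (2021) show that the limiting spectrum of $AB^*$ fills an ellipse. The window in Theorem 4.1 corresponds to that ellipse containing the origin. Our theorem gives the loss curve itself and applies to looped networks.

## 6 Conclusion

In linearized training with regular gradients, truncation has an exact price in parameters and in examples. For the critical loops studied here, retaining $K$ of $C$ iterations leaves a fraction of order $K/C$ of the capacity, whichever smooth optimizer is used. The network results assume squared loss, Gaussian examples, and a number of steps independent of the width. They do not cover feature learning, during which the canonical correlations may change, and the bound for linearly many passes is proved only for Gaussian gradients.

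# Appendices

## A Proofs of the Optimal Loss and Test Error

Constants may depend on $T$, the optimizer, and Assumption 2.1. All estimates are uniform in the example indices. Example $i$ comprises $(a_i,b_i)$ and, in memorization, $y_i$. The operator $\mathbb E_i$ integrates it out. A quantity is *free of $i$* if it depends only on the other examples and on $\theta^*$.

If $v=O(\delta)$ and $Q=O(1)$ are free of $i$, then for $g_i,g_i'\in\{a_i,b_i\}$,

$$\langle g_i,v\rangle=O(n^{-1/2}\delta),\qquad g_i^\top Qg_i'=\mathbb E_i[g_i^\top Qg_i']+o(1).\tag{11}$$

This follows by conditioning. Here and below, a quantity that is $O(1)$ and tends to zero in $L^2$ is $o(1)$ by interpolation.

Set $P=\Sigma_a^{-1}\Sigma_{ab}\Sigma_b^{-1}$ and $R=P\Sigma_{ba}$. A similarity of bounded condition number turns $R$ into a symmetric matrix whose eigenvalues are the squared canonical correlations. Our convention for inverses changes only $o(p)$ eigenvalues. Hence, for continuous $\psi$ and $Q=\psi(R)$,

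$$\Sigma_aP\Sigma_b\simeq\Sigma_{ab},\quad \Sigma_aQ\simeq Q^\top\Sigma_a,\quad \mathbb E\,a^\top QPb\to\!\int\! x\psi\,d\nu,\quad \mathbb E\|QPb\|_a^2\to\!\int\! x\psi^2d\nu.\tag{12}$$

The last limit uses $P\Sigma_bP^\top\simeq R\Sigma_a^{-1}$.

### A.1 The response to one example

Let $\theta_t^{(i)}$ be the iterate with example $i$ removed, and put $\zeta_{t,i}=y_i-a_i^\top\theta_t^{(i)}$. The next lemma says that the effect of an example on its own prediction is unchanged if $a_i$ is replaced by its linear predictor $\Sigma_aPb_i$.

**Lemma A.1** (Response and concentration)**.** *For every optimizer, $\theta_t=O(1)$ and $\Delta_{t,i}:=\theta_t-\theta_t^{(i)}=O(n^{-1/2})$. There are scalars $\kappa_{ts}^{(i)}=O(1)$, free of $i$, such that*

$$\begin{aligned}
a_i^\top\Delta_{t,i}&=\langle Pb_i,\Delta_{t,i}\rangle_a+o(n^{-1/2})=\sum_{s<t}\kappa_{ts}^{(i)}\zeta_{s,i}+o(n^{-1/2}),\\
a_i^\top\partial_{y_i}\theta_t&=\sum_{s<t}\kappa_{ts}^{(i)}+o(1).
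\end{aligned}\tag{13}$$

*The training loss differs from its mean by $o(1)$. So does $\langle v,v'\rangle_a$ when each of $v,v'$ is $\theta^*$ or an iterate of some optimizer.*

*Proof.* The Lipschitz bounds show that $\theta_t$, $\theta_t^{(i)}$, and the Jacobian of $\theta_t$ in $y$ are $O(1)$. By (11), $\zeta_{t,i}=O(n^{-1/2})$.

Fix $i$. Let $r_s=y_i-a_i^\top\theta_s$ and $M_s=\sum_{j\in\mathcal B_s\setminus\{i\}}b_ja_j^\top$. Let $F_{ts}$ be the derivative of $\Phi_t$ in its argument $G_s$, evaluated on the run without $i$. For arbitrary scalars $\omega_s$, the recursion

$$\delta_0=0,\qquad \delta_t=\sum_{s<t}F_{ts}\big(\mathbf 1_{i\in\mathcal B_s}\omega_sb_i-M_s\delta_s\big)\tag{14}$$

has the solution $\delta_t=\sum_{s<t}\omega_sN_{ts}b_i$, where the matrices $N_{ts}=O(1)$ are free of $i$.

The differences $\Delta_{t,i}$ satisfy (14) with $\omega_s=r_s$, except that $D\Phi_t$ is averaged over the segment between the two gradient histories. We prove by induction that

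$$\Delta_{t,i}=\sum_{s<t}r_sN_{ts}b_i+O(n^{-3/4}),\qquad r_t=O(n^{-1/2}).\tag{15}$$

Suppose this holds before time $t$. Up to $O(n^{-3/4})$, the difference $h$ of the two histories is a bounded number of terms $r_sQb_i$, with $Q=O(1)$ free of $i$. Each coordinate of $Qb_i$ is $O(n^{-1/2})$. Since all moments are controlled, the largest coordinate is $O(n^{-1/4})$. Thus $\|h\|=O(n^{-1/2})$ and $\|h\|_\infty=O(n^{-3/4})$. By (6), $D\Phi_t$ varies by $O(n^{-1/4})$ along the segment. This proves the first part of (15), and $r_t=\zeta_{t,i}-a_i^\top\Delta_{t,i}$ gives the second.

Similarly, $\partial_{y_i}\theta_t$ satisfies (14) with $\omega_s=\dot r_s:=\partial_{y_i}r_s$ and with $D\Phi_t$ evaluated on the complete run. Therefore $\partial_{y_i}\theta_t=\sum_{s<t}\dot r_sN_{ts}b_i+O(n^{-1/4})$.

By (11) and (12), both $a_i^\top N_{ts}b_i$ and $\langle Pb_i,N_{ts}b_i\rangle_a$ equal $\tau_{ts}+o(1)$, where $\tau_{ts}=\overline{\operatorname{tr}}(N_{ts}\Sigma_{ba})$. As vectors indexed by time,

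$$r=\zeta_{\cdot,i}-\tau r+o(n^{-1/2}),\qquad \dot r=\mathbf 1-\tau\dot r+o(1).$$

The matrix $\tau$ is strictly lower triangular, so $\kappa^{(i)}=\tau(I+\tau)^{-1}$ is a polynomial in $\tau$. It satisfies (13).

Finally, (11) and (15) give $\langle v,\Delta_{t,i}\rangle=O(n^{-3/4})$ whenever $v=O(1)$ is free of $i$. Removing one example therefore changes the loss, or any of the stated inner products, by $O(n^{-3/4})$. The examples contribute $O(n^{-1/2})$ to the Efron–Stein variance bound. The teacher contributes $O(1/p)$ by the Gaussian Poincaré inequality. □

### A.2 Orthogonal chains

Let $X_i=b_ia_i^\top-\Sigma_{ba}/p$. For bounded deterministic matrices $Q_j$, a *chain of order $k$* is

$$\sum Q_kX_{i_k}\cdots Q_2X_{i_2}Q_1b_{i_1}y_{i_1}\quad\text{or}\quad \sum Q_kX_{i_k}\cdots Q_1X_{i_1}Q_0\theta^*,$$

summed over distinct indices. The first form, with $k\ge1$, is used in memorization. The second, with $k\ge0$, is used in learning. A *chain* $V$ is a finite sum of these.

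Let $V^{(i)}$ omit the summands containing $i$, and define $\overline V\in\mathbb R^n$ by $\overline V_i=a_i^\top V^{(i)}$. Below, either $U=\overline V$ for a chain $V$, or, in memorization, $U=y$ and $V=0$. In both cases

$$\mathcal I(U)=\sum_i\big(b_iU_i-\mathbb E_i[b_iU_i]\big)$$

is a chain, with every order raised by one. We count $y$ as having order zero.

**Lemma A.2** (Chain identities)**.** *We have $V=O(1)$, $V-V^{(i)}=O(n^{-1/2})$, and $U_i=O(n^{-1/2})$. If $H\simeq0$ is bounded and deterministic, then $HV=o(1)$. Chains of different orders have expected inner product zero, as do the corresponding vectors $U$. For bounded deterministic $Q$ and $V'=Q\mathcal I(U)$,*

$$\mathcal I(U)=B^\top U-\alpha\Sigma_{ba}V+o(1),\qquad AV'=\overline{V'}+\mathbb E[a^\top Qb]\,U+o(1),\tag{16}$$

$$\mathbb E\|\overline V\|^2=\alpha\,\mathbb E\|V\|_a^2+o(1),\qquad \mathbb E\|V'\|_a^2=\mathbb E\|Qb\|_a^2\;\mathbb E\|U\|^2+o(1).\tag{17}$$

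*Proof.* Suppose vectors $Y_I$ are indexed by sets of $k$ examples, depend on no other examples, and satisfy $\mathbb E_jY_I=0$ for $j\in I$. Then, for $q\ge2$,

$$\Big\|\sum_IY_I\Big\|_{L^q}^2\le c_{q,k}\sum_I\|Y_I\|_{L^q}^2.\tag{18}$$

Indeed, grouping by the largest index gives martingale differences. Apply the Burkholder and Minkowski inequalities, and repeat $k$ times. Additional independent variables may be held fixed throughout.

By (11), a summand of order $k$ is $O(n^{-k/2})$, and it is centered in each of its examples. There are $O(n^k)$ summands, of which $O(n^{k-1})$ contain $i$. Thus (18) and (11) give the three size bounds. If $H\simeq0$, then $HQb_j=o(1)$ and $HQ\theta^*=o(1)$. Each summand of $HV$ is then $o(n^{-k/2})$, so $HV=o(1)$. For summands of different orders, some index occurs in only one of them, which proves orthogonality.

For $V$ of order $k$, we have $\sum_i\mathbb E_i[b_iU_i]=p^{-1}(n-k)\Sigma_{ba}V$. This gives the first identity in (16).

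For the second, $(AV'-\overline{V'})_i$ is $a_i^\top$ applied to the summands of $V'$ containing $i$. Those with outermost index $i$ contribute

$$(a_i^\top Qb_i)U_i+O(n^{-1})=\mathbb E[a^\top Qb]\,U_i+o(n^{-1/2}).$$

Every other one contributes $a_i^\top QX_jv$, where $v$ is a summand of order $k$ containing $i$ but not $j$. This is $O(n^{-1-k/2})$ by (11) applied to example $j$. With example $i$ held fixed, (18) bounds the sum of these terms by $O(n^{-1})$. The error is therefore $o(n^{-1/2})$ in each coordinate.

The first identity in (17) follows from $\mathbb E_i\overline V_i^{\,2}=\|V^{(i)}\|_a^2/p$. For the second, expand the square of the sum defining $V'$. Its diagonal terms give the stated value by (11). If $U=y$, the other terms vanish.

If $U=\overline V$ and $i\ne j$, let $Y_i=O(n^{-1/2})$ be the part of $V^{(i)}$ containing $j$, and define $Y_j$ symmetrically. Integrating out example $j$ and then example $i$ gives

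$$\mathbb E\langle QX_iV^{(i)},QX_jV^{(j)}\rangle_a=\mathbb E\langle QX_iY_i,QX_jY_j\rangle_a.$$

Here $X_iY_i=b_i\,(a_i^\top Y_i)+O(n^{-3/2})$, with $a_i^\top Y_i=O(n^{-1})$, and $\langle Qb_i,Qb_j\rangle_a=O(n^{-1/2})$. Each of these $O(n^2)$ terms is therefore $O(n^{-5/2})$. □

The $i$-th summand of $\mathcal I(U)$ is uncorrelated with $\theta_t^{(i)}$, and $\mathbb E_i[b_iU_i]=O(n^{-1})$. Combining this with (13) gives, for every optimizer,

$$\begin{aligned}
\mathbb E\langle P\mathcal I(U),\theta_t\rangle_a&=\sum_i\mathbb E\big[U_i\,a_i^\top\Delta_{t,i}\big]+o(1)\\
&=\sum_i\sum_{s<t}\mathbb E\big[\kappa_{ts}^{(i)}\,\mathbb E_i(U_i\zeta_{s,i})\big]+o(1).
\end{aligned}\tag{19}$$

### A.3 Proof of Theorem 3.1

Set $V_0=0$, $U_0=y$, $V_{k+1}=P\mathcal I(U_k)$, and $U_{k+1}=\overline{V_{k+1}}$. Lemma A.2 and (12) yield

$$\begin{gathered}
V_{k+1}=PB^\top U_k-\alpha RV_k+o(1),\qquad AV_{k+1}=U_{k+1}+\gamma U_k+o(1),\\
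\mathbb E\langle U_k,U_l\rangle=\mathbf 1_{k=l}(\alpha\gamma)^k+o(1).
\end{gathered}\tag{20}$$

Write $\ell=\ell_T(\gamma/\alpha)$ and $\Xi=\sum_{k=0}^T(-\alpha)^{-k}U_k$. Then $\mathbb E\|\Xi\|^2\to1/\ell$ and $\mathbb E\langle\Xi,y\rangle\to1$. We show that $\ell\,\Xi$ is an attainable residual, and that no optimizer can change the component of the residual along $\Xi$.

**Attainment.** Starting from $v_0=0$ and $u_0=y$, define

$$v_{k+1}=PB^\top u_k-\alpha Rv_k,\qquad u_{k+1}=Av_{k+1}-\gamma u_k.$$

By (20), $v_k=V_k+o(1)$. The $v_k$ are iterates of a linear optimizer: queries at $\theta_k=v_k$ give $B^\top u_0=G_0$ and $B^\top u_k=G_0-G_k-\gamma B^\top u_{k-1}$.

At step $T$, output $\sum_{k=1}^Tw_kv_k$. The residual is $\sum_{k=0}^Te_kU_k+o(1)$, where $e_0=1-\gamma w_1$, $e_k=-w_k-\gamma w_{k+1}$ for $k\geq1$, and $w_{T+1}=0$. The injective affine map $w\mapsto e$ has the hyperplane $\sum_k(-\gamma)^ke_k=1$ as its range. This contains $e_k=\ell(-\alpha)^{-k}$, for which the expected loss tends to $\ell$.

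**Lower bound.** For an arbitrary optimizer, let $m_{k,t}=\mathbb E\langle V_k,\theta_t\rangle_a$. Since $V_k=v_k+o(1)$, Lemmas A.1 and A.2 give

$$\langle V_k^{(i)},\theta_t^{(i)}\rangle_a=m_{k,t}+o(1).$$

We claim that $m_{k,t}\to0$ whenever $k>t$. This is trivial for $t=0$. Suppose it holds before time $t$, and let $k\ge t\ge1$. For $s<t$, independence of the sign $y_i$ gives

$$\mathbb E_i(U_{k,i}\zeta_{s,i})=-p^{-1}\langle V_k^{(i)},\theta_s^{(i)}\rangle_a=o(n^{-1}).$$

The second line of (19) now gives $m_{k+1,t}\to0$, proving the claim.

Next split $a_i^\top\theta_T=a_i^\top\theta_T^{(i)}+a_i^\top\Delta_{T,i}$. The first line of (19) shows that, for all $k\ge0$,

$$\mathbb E\langle U_k,A\theta_T\rangle=\alpha m_{k,T}+m_{k+1,T}+o(1).$$

Since $m_{0,T}=0$, the sum defining $\Xi$ telescopes:

$$\mathbb E\langle\Xi,A\theta_T\rangle=(-\alpha)^{-T}m_{T+1,T}+o(1)\to0.$$

Thus $\mathbb E\langle\Xi,y-A\theta_T\rangle\to1$, and Cauchy–Schwarz gives $\mathbb E\|y-A\theta_T\|^2\ge\ell-o(1)$. Concentration of the loss converts both the lower bound and its attainment into statements in probability. □

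### A.4 Proof of Theorem 3.2

Let $Q_k=(\mathcal E_kI+\alpha R)^{-1}$, which is bounded because $\mathcal E_k>0$. Define the chains

$$e_0=\theta^*,\qquad e_{k+1}=Q_k\big(\mathcal E_k\theta^*-P\mathcal I(\overline{e_k})\big).$$

Both $\mathbb E\langle e_k,\theta^*\rangle_a$ and $\mathbb E\|e_k\|_a^2$ tend to $\mathcal E_k$. For the first, only the part of order zero contributes, and it gives (8). For the second, orthogonality, (12), and (17) give by induction

$$\mathbb E\|e_{k+1}\|_a^2\to\int\frac{\mathcal E_k^2+\alpha\mathcal E_kx}{(\mathcal E_k+\alpha x)^2}\,d\nu=\mathcal E_{k+1}.$$

**Attainment.** Put $\omega_k=\int x(\mathcal E_k+\alpha x)^{-1}d\nu$. Starting from $v_0=0$ and $u_0=y$, define

$$v_{k+1}=Q_k(\alpha Rv_k+PB^\top u_k),\qquad u_{k+1}=y-Av_{k+1}+\omega_ku_k.$$

This is a linear optimizer, since $B^\top u_{k+1}=G_{k+1}+\omega_kB^\top u_k$. By (16),

$$P\mathcal I(\overline{e_k})=PB^\top\overline{e_k}-\alpha Re_k+o(1),\qquad Ae_{k+1}=\overline{e_{k+1}}-\omega_k\overline{e_k}+o(1).$$

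Induction gives $\theta^*-v_k=e_k+o(1)$ and $u_k=\overline{e_k}+o(1)$. By Lemma A.1, the test error of $v_T$ is $\mathcal E_T+o(1)$. It also follows that inner products of $e_k$ with $\theta^*$ or with any iterate concentrate.

**Lower bound.** We claim that $\langle e_k,\theta_t\rangle_a=o(1)$ for every optimizer and all $t\le k$. This is trivial for $t=0$. Assume it for $k$, and let $1\le t\le k+1$.

Replacing $\theta_t$ by $\theta_t'=Q_k\theta_t$ defines another optimizer with the same earlier iterates. Let $\kappa_{ts}^{(i)}$ be its coefficients, and put $\bar\kappa=p^{-1}\sum_i\sum_{s<t}\mathbb E\kappa_{ts}^{(i)}$. By (12) and Lemma A.2,

$$\langle e_{k+1},\theta_t\rangle_a=\mathcal E_k\langle\theta^*,\theta_t'\rangle_a-\langle P\mathcal I(\overline{e_k}),\theta_t'\rangle_a+o(1).$$

The teacher enters $\theta_t'$ only through $y=A\theta^*$. Gaussian integration by parts, $\Sigma_a^{-1}\Sigma_a\simeq I$, and (13) give

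$$\mathbb E\langle\theta^*,\theta_t'\rangle_a=p^{-1}\sum_i\mathbb E\,a_i^\top\partial_{y_i}\theta_t'+o(1)=\bar\kappa+o(1).$$

For $s<t$, the induction hypothesis gives

$$p\,\mathbb E_i\big[(\overline{e_k})_i\,\zeta_{s,i}\big]=\langle e_k^{(i)},\theta^*-\theta_s^{(i)}\rangle_a=\mathcal E_k+o(1).$$

Hence (19) yields $\mathbb E\langle P\mathcal I(\overline{e_k}),\theta_t'\rangle_a=\mathcal E_k\bar\kappa+o(1)$. The two terms cancel, and concentration proves the claim.

Consequently $\langle e_T,\theta^*-\theta_T\rangle_a=\mathcal E_T+o(1)$, while $\|e_T\|_a^2=\mathcal E_T+o(1)$. Cauchy–Schwarz gives the lower bound.

**The recursion.** Jensen's inequality gives $1/\mathcal E_{t+1}\le1+\alpha\gamma/\mathcal E_t$, with equality for $\nu=\delta_\gamma$. This proves the comparison with $\ell_T(\gamma\alpha)$. The map in (8) is increasing and $\mathcal E_1\le1$. Thus $\mathcal E_t$ has a positive limit exactly when $\int(\mathcal E+\alpha x)^{-1}d\nu=1$ has a solution in $(0,1]$. This happens exactly when $\int x^{-1}d\nu>\alpha$. □

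## B Proofs for the Nonlinear Loop

Write $\xi=(h_0,x)$ and $\varsigma=\sqrt{1-\sigma^2}$. Expectations are over the example, with $O$ fixed. The relation $\simeq$ is understood in probability over $O$.

### B.1 Regularity

Each $h_t$ is an odd Lipschitz function of $\xi$, with constant independent of $d$. Its linear functionals are therefore centered and sub-Gaussian. Summing over the rows of a matrix $M$ gives $\|Mh_t\|_{L^q}\le L\sqrt q\,\|M\|_F$. Given $\xi$, the variable $\langle g_t,M\rangle=d^{-1}u^\top J_tMh_{t-1}$ is Gaussian, and $J_t$ is bounded. Hence, after enlarging $L$,

$$\|\langle g_t,M\rangle\|_{L^q}\le Lq\,p^{-1/2}\|M\|_F,\qquad \|g_t\|\le L\|u\|\|\xi\|/d.$$

We use the following consequence of Theorem 1 of Adamczak et al. (2011). Consider $N$ independent vectors in $\mathbb R^p$, with $p\le N=O(p)$, whose unit marginals have bounded subexponential norm. Suppose all their lengths are at most $L\sqrt p$ with probability at least $1-e^{-\sqrt p}$. Then their empirical second-moment matrix has bounded norm with probability at least $1-2e^{-c\sqrt p}$.

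Apply this to $\sqrt p\,a_i$ and to $\sqrt p\,b_i$, adding rows if $n<p$. The length condition follows from chi-squared tails, since $\sqrt p=d$. On the exceptional event, use the Frobenius norm and Hölder's inequality. This proves part 1 of Assumption 2.1.

For part 2, differentiate $g_t$ in a unit direction of $(\xi,u)$. A derivative of $D_s$ acts on a backward vector $w$ with $\|\dot D_sw\|\le L\|w\|_\infty$. Given $\xi$, that vector is Gaussian with bounded coordinate variances, so $\|w\|_\infty=O(\sqrt{\log d})$. The Jacobian of $g_t$ thus has norm $O(\sqrt{\log d/d})$. The Poincaré inequality gives $\operatorname{Var}(g^\top Qg')=O(\log d/d)$, uniformly over $\|Q\|\le1$.

### B.2 Averages of products

We use the conditioning method of Bolthausen (2014), in the spirit of Yang (2020). Fix $r\in[0,1]$ and let $\xi_r$ be standard Gaussian with correlation $r$ to $\xi$. Run the loop on $\xi$, on $\xi_r$, and on an independent copy of this pair. Primes refer to the copy.

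**Preactivations.** Orthonormalize the $4C$ vectors to which $O$ is applied, in order of computation, adding an arbitrary new direction at each linear dependence. Call the result $e_j$, and put $f_j=Oe_j$. Given the past, $f_j$ is uniform on the unit sphere orthogonal to its predecessors. The frame $(f_j)$ is therefore uniform and independent of the inputs, and $\sqrt d\,f_j$ can be coupled to independent Gaussian vectors with error $o_{\mathbb P}(\sqrt d)$.

Up to such an error, every preactivation is a linear combination, with tight coefficients, of finitely many independent Gaussian vectors. The law of large numbers holds uniformly over bounded coefficients. Hence the joint empirical law of the coordinates of the inputs and preactivations approaches, together with its second moments, the centered Gaussian law with the same covariance.

For any two runs, the second marked by a hat, we have $\langle z_t,\hat h_0\rangle=o_{\mathbb P}(d)$ and

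$$\langle z_t,\hat z_s\rangle=\sigma^2\langle h_{t-1},\hat h_{s-1}\rangle+\varsigma^2\langle x,\hat x\rangle+o_{\mathbb P}(d).$$

By induction, the covariances converge and all variances tend to one. Since $\phi$ is odd, primed and unprimed preactivations are independent in the limit.

**Reduced words.** A *diagonal factor* is a diagonal matrix whose entries are a fixed bounded Lipschitz function of the corresponding coordinates of the unprimed preactivations. Its *mean* is taken under the Gaussian limit. A *reduced word* is

$$\mathsf w=O^{k_0}\Lambda_1O^{k_1}\cdots\Lambda_lO^{k_l},$$

where $l\ge1$, the $\Lambda_j$ are diagonal factors of mean zero, and $k_1,\dots,k_{l-1}\ne0$.

**Lemma B.1.** *Every reduced word satisfies $\mathbb E\mathsf w\simeq0$ and $\mathbb E[\mathsf w\otimes h_th_s^\top]\simeq0$.*

*Proof.* Given the four runs, $O$ is Haar subject to $Oe_j=f_j$. Take an independent Haar matrix $\tilde O$. Choose an orthogonal $Q$, depending on $\tilde O$ only through the vectors $\tilde Oe_j$, that maps $\tilde Oe_j$ to $f_j$ and fixes the orthogonal complement of all these vectors. Then $Q\tilde O$ has the conditional law of $O$. We may therefore assume that $O-\tilde O$ has bounded rank, and replace $O$ by $\tilde O$ in normalized traces.

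Haar orthogonal matrices are asymptotically free from independent matrices (Collins & Śniady, 2006). Specifically, if the $M_j$ are bounded and independent of $\tilde O$, $\overline{\operatorname{tr}}M_j\to0$, and $k_j\ne0$, then $\overline{\operatorname{tr}}\prod_j(M_j\tilde O^{k_j})\to0$ in probability. Also $\overline{\operatorname{tr}}\,\tilde O^k\to0$ for $k\ne0$.

For $l\ge2$,

$$\overline{\operatorname{tr}}(\mathsf w\mathsf w'^\top)=\overline{\operatorname{tr}}\big[(\Lambda_1'\Lambda_1)O^{k_1}\cdots O^{k_{l-1}}(\Lambda_l\Lambda_l')O^{-k_{l-1}}\cdots O^{-k_1}\big].$$

Both merged factors have normalized trace tending to zero, by independence in the limit. So this trace tends to zero. For $l=1$ it equals $\overline{\operatorname{tr}}(\Lambda_1\Lambda_1')$, which also tends to zero.

The squared normalized Frobenius norms in the lemma are the expectations of this bounded trace, multiplied respectively by $1$ and by $d^{-1}\langle h_t,h_t'\rangle\langle h_s,h_s'\rangle$. The latter factor is $O(1)$ by Appendix B.1. Uniform integrability completes the proof. □

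Every product of diagonal factors and powers of $O$ is a Laurent polynomial in $O$ plus a combination of reduced words, with deterministic coefficients. To see this, split each diagonal factor into its mean and its centered part. When powers of $O$ cancel, merge the neighboring factors and repeat. Two rules compute the polynomial part in the cases we need.

- If all powers have the same sign, nothing cancels. Each diagonal factor is then replaced by its mean.
- If the powers to the left of a diagonal factor have one sign and those to its right have the other, its centered part produces only reduced words. That factor can be replaced by its mean.

### B.3 Proof of Theorem 3.3

Put $w_t=\chi^{C-t}\mathbb E\phi'(Z)^2$, $m=\sigma\mu$, and $\varrho=m/\sqrt\chi$. We have $|m|<1$ because $|\mu|=|\mathbb EZ\phi(Z)|\le1$. We have $|\varrho|<1$ because $\phi'$ is not constant.

For $t\le s$, apply the second rule repeatedly at the center of $J_t^\top J_s$, and then the first rule. The polynomial part is $w_s(mO^\top)^{s-t}$. Lemma B.1 therefore gives, for all $t,s$,

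$$p\,\mathbb E g_tg_s^\top=\mathbb E[J_t^\top J_s\otimes h_{t-1}h_{s-1}^\top]\simeq\sqrt{w_tw_s}\,\varrho^{|t-s|}\,O^{t-s}\otimes H_{ts},\tag{21}$$

where $H_{ts}=\mathbb E h_{t-1}h_{s-1}^\top$.

**Forward covariances.** For centered Lipschitz maps $F$ and $G$, the Gaussian covariance identity is

$$\mathbb E F(\xi)G(\xi)^\top=\int_0^1\mathbb E\big[DF(\xi)\,DG(\xi_r)^\top\big]\,dr.$$

By Lemma B.1 and dominated convergence, each $H_{ts}$ is $\simeq$ to a Laurent polynomial in $O$ with deterministic coefficients. Write $H_{ts}(\vartheta)$ for its value at $e^{\mathrm i\vartheta}$. The spectrum of $O$ equidistributes on the circle, so semidefinite inequalities pass to these continuous symbols. In particular, $[H_{ts}(\vartheta)]$ is positive semidefinite. Each $H_{tt}$ has average one, since $\mathbb E\|h_{t-1}\|^2/d\to1$.

Apply the identity to $\tilde h_t=h_t-\mu z_t$, whose Jacobian is $(D_t-\mu I)Dz_t$. Each resulting product starts and ends with a centered factor, and contains $j$ copies of $O$ followed by $l$ copies of $O^\top$. The second rule cancels these in pairs. If $j\ne l$, one outer centered factor remains unmerged, and the first rule gives zero. If $j=l$, the result is scalar. Taking the trace identifies the scalar:

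$$\mathbb E\tilde h_t\tilde h_t^\top\simeq(1-\mu^2)I.$$

If $\mu=0$, this gives $H_{tt}\simeq I$, and (21) becomes $p\,\mathbb Eg_tg_s^\top\simeq\mathbf 1_{t=s}w_tI$. All remaining assertions of the theorem follow in this case.

Suppose $\mu\ne0$. We have $H_{11}=1$ and $h_t=mOh_{t-1}+\mu\varsigma x+\tilde h_t$. Convexity of $v\mapsto vv^\top$ gives

$$H_{t+1,t+1}(\vartheta)\le|m|\,H_{tt}(\vartheta)+\frac{2}{1-|m|},$$

so $H_{tt}(\vartheta)\le2(1-|m|)^{-2}$. For a lower bound, $\mathbb Eh_th_t^\top\succeq(\mathbb Eh_tx^\top)(\mathbb Eh_tx^\top)^\top$. For $t\ge1$, integration by parts and the first rule give $\mathbb Eh_tx^\top\simeq\varsigma\mu\sum_{j=0}^{t-1}(mO)^j$. This symbol has modulus at least $\varsigma|\mu|(1-|m|)/(1+|m|)$. Thus $H_{tt}(\vartheta)$ lies between positive constants depending only on $\phi$ and $\sigma$.

**Canonical correlations.** The right side of (21) is a Laurent polynomial in the commuting matrices $O\otimes I$ and $I\otimes O$. Their joint spectrum equidistributes on the torus. Its symbol is

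$$S_{ts}(\omega,\vartheta)=\varrho^{|t-s|}\sqrt{w_tw_s}\,e^{\mathrm i(t-s)\omega}H_{ts}(\vartheta).$$

The eigenvalues of $[\varrho^{|t-s|}]$ lie between $(1-|\varrho|)/(1+|\varrho|)$ and its reciprocal. By the Schur product theorem,

$$c\operatorname{diag}(w)\preceq S\preceq c^{-1}\operatorname{diag}(w).\tag{22}$$

Here and below $c>0$ depends only on $\phi$ and $\sigma$, and may decrease between occurrences.

Let $S_a,S_b,S_{ab}$ be the symbols of $\Sigma_a,\Sigma_b,\Sigma_{ab}$. Put $w_a=\sum_tw_t$ and $w_b=\sum_{t>C-K}w_t$, so that $\gamma_0=w_b/w_a$. By (22), $S_a/w_a$ and $S_b/w_b$ lie in $[c,1/c]$. This proves part 3 of Assumption 2.1, with $\nu$ the law of $|S_{ab}|^2/(S_aS_b)$ on the torus.

If iteration $s$ is retained, so is $\max(t,s)$. Therefore

$$|S_{ab}|\le c^{-1}\sum_t\sum_{s>C-K}w_{\max(t,s)}|m|^{|t-s|}\le\frac{2w_b}{c(1-|m|)}.$$

The average of $S_{ab}$ is $w_b$, so the average of $|S_{ab}|^2$ is at least $w_b^2$. These two bounds give $c\gamma_0\le\gamma\le\gamma_0/c$.

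Finally, $S_a-|S_{ab}|^2/S_b$ equals $v^*Sv$ for a vector $v$ whose omitted coordinates all equal one. By (22), it is at least $c(w_a-w_b)$. Dividing by $S_a$ and averaging gives $1-\gamma\ge c(1-\gamma_0)$. □

### B.4 Proof of Proposition 3.4

On $\|W-W_0\|_F\le1$, differentiating (2) shows that $g_t$ is Lipschitz in $W$ with constant $L\|u\|(1+\|\xi\|)^2/d=O(\sqrt d)$. The two Jacobian matrices thus have Lipschitz constant $O(\sqrt{nd})=O(d^{3/2})$.

For bounded $\theta$ and $\theta^*$, the rescaled residual and update consequently differ from their linearized values by $O(\varepsilon d^{3/2})=o(1)$. Induction over the $T$ Lipschitz steps proves the claims for the iterates and the training loss. On a fresh example the rescaled Taylor remainder is $O(\varepsilon\sqrt d)=o(p^{-1/2})$, which proves the claim for the test error. □

## C Divergence and the Query Bound

### C.1 Proof of Theorem 4.1

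Let $M=AB^\top$. Since the signs are independent and $\|M\|=O(1)$, we have $y^\top My=n^{-1}\sum_ia_i^\top b_i+o(1)=\gamma+o(1)$. Likewise $\|A^\top y\|^2\to1$ and $\|B^\top y\|^2\to\gamma$. This gives the cosine.

Under (4), $P\simeq I$ and $R\simeq\gamma I$. Lemma A.2 gives $B^\top U_k=V_{k+1}+\alpha\gamma V_k+o(1)$ for the chains of Appendix A.3. By (20), up to $o(1)$,

$$MU_0=U_1+\gamma U_0,\qquad MU_k=U_{k+1}+\gamma(1+\alpha)U_k+\alpha\gamma^2U_{k-1}\quad(k\ge1).$$

The Marchenko–Pastur polynomials satisfy $q_0=1$, $x=\sqrt\alpha\,q_1+1$, and

$$xq_k=\sqrt\alpha\,q_{k+1}+(1+\alpha)q_k+\sqrt\alpha\,q_{k-1}\quad(k\ge1).$$

Hence $q_k(M/\gamma)y=(\gamma\sqrt\alpha)^{-k}U_k+o(1)$. By (20), these vectors are asymptotically orthogonal in expectation, with squared norms $\gamma^{-k}$. This proves (10) in expectation. Lemma A.1 gives concentration when $F(0)=1$, since $F(M/\gamma)y$ is then the residual of a linear optimizer. Scaling and continuity in the coefficients extend it to every $F$.

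Write $\hat F_k=\int Fq_k\,d\mathrm{MP}_\alpha$ and $|\hat F|_\gamma^2=\sum_k\gamma^{-k}\hat F_k^2$. Substitute $x(w)=(1+\sqrt\alpha\,w)(1+\sqrt\alpha/w)$. The recurrence gives

$$(w-w^{-1})\,q_k(x(w))=w^{k+1}-w^{-k-1}+\sqrt\alpha\,(w^k-w^{-k}).\tag{23}$$

In particular, $|q_k(x(w))|\le(1+\sqrt\alpha)(k+1)|w|^k$ for $|w|\ge1$.

The residual after $t$ steps is $F_t(M/\gamma)y$, where $F_{-1}=F_0=1$ and

$$F_{t+1}=(1-\eta\gamma x)F_t+\beta(F_t-F_{t-1}).$$

**Part 1.** Choose $\rho$ with $\max\{\sqrt\alpha,1/\sqrt\alpha\}<\rho<\gamma^{-1/2}$. Then $x_*=x(-\rho)<0$ and $\sum_k\gamma^kq_k(x_*)^2<\infty$. Cauchy–Schwarz gives $L_T\ge cF_T(x_*)^2$. By induction, $F_{t+1}(x_*)\ge(1+\eta\gamma|x_*|)F_t(x_*)$, which proves the claim.

**Parts 2 and 3.** The circle $|w|=\gamma^{-1/2}$ maps to an ellipse with leftmost point $(1-\sqrt{\alpha/\gamma})(1-\sqrt{\alpha\gamma})>0$. For small $\eta$, the polynomial $F=(1-\eta\gamma x)^T$ tends to zero uniformly on the filled ellipse as $T\to\infty$.

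By (23), $s_k=\hat F_k+\sqrt\alpha\,\hat F_{k+1}$ is the coefficient of $w^{k+1}$ in $(w-w^{-1})F(x(w))$. Parseval's identity on the circle gives $|s|_\gamma\to0$.

If $\alpha<\gamma$, then $|\hat F|_\gamma\le|s|_\gamma+\sqrt{\alpha\gamma}\,|\hat F|_\gamma$, so $L_T\to0$.

If $\alpha>1/\gamma$, put $e_k=\hat F_k-\hat F_0(-\sqrt\alpha)^{-k}$. Then $|e|_\gamma<\infty$, $e_0=0$, and $e_{k+1}=(s_k-e_k)/\sqrt\alpha$. Hence $|e|_\gamma\le(\alpha\gamma)^{-1/2}(|s|_\gamma+|e|_\gamma)$, and $|e|_\gamma\to0$. The continuous part of $\mathrm{MP}_\alpha$ lies inside the ellipse, while its atom at zero has mass $1-1/\alpha$. Thus $\hat F_0\to1-1/\alpha$ and $L_T\to(1-1/\alpha)^2\sum_k(\alpha\gamma)^{-k}$. □

### C.2 Proof of Proposition 4.2

Condition on the algorithm's randomness, and answer each forward query with both $Bv$ and $B'v$. After adding queries, we may assume that there are exactly $N=\lceil cp\rceil+1$ of each kind. We may also assume that the query matrices $U=[u_j]$ and $V=[v_k]$ have orthonormal columns, and that the output is $\theta=Vs$. Write $j\prec k$ if $u_j$ is queried before $v_k$.

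By Gaussian conditioning, the unrevealed part of each answer is a projection of a fresh Gaussian vector. Thus there are independent vectors $e_k\in\mathbb R^n$ and $w_j\in\mathbb R^p$ with $N(0,1/p)$ entries such that $Bv_k$ agrees with $e_k$ orthogonally to the earlier $u$'s, and $B^\top u_j$ agrees with $w_j$ orthogonally to the earlier $v$'s. Therefore

$$Bv_k=e_k+\sum_{j\prec k}u_j\big(\langle w_j,v_k\rangle-\langle u_j,e_k\rangle\big).$$

Let $\Delta_{jk}=\langle u_j,e_k\rangle$ if $j\prec k$, and $\Delta_{jk}=\langle w_j,v_k\rangle$ otherwise. Each query reveals its entries of $\Delta$ as coordinates of a fresh Gaussian vector along known orthonormal directions. Hence $\Delta$ has independent $N(0,1/p)$ entries. With $\mathsf W=[w_j]$,

$$AV=E+\sqrt\gamma\,U(\mathsf W^\top V-\Delta),$$

where $E=\sqrt\gamma\,[e_k]+\sqrt{1-\gamma}\,B'V$ also has independent $N(0,1/p)$ entries.

Fix a small $\epsilon>0$. For small $c$, the standard bounds on Gaussian singular values show that, with probability tending to one, $\|\mathsf W\|+\|\Delta\|\le1+\epsilon$ and the least singular value of $[\,y,\ E/\sqrt\alpha\,]$ is at least $1-\epsilon$. On this event, every $s$ satisfies

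$$\|y-AVs\|\ge(1-\epsilon)\sqrt{1+\alpha\|s\|^2}-(1+\epsilon)\sqrt\gamma\,\|s\|\ge\sqrt{(1-\epsilon)^2-(1+\epsilon)^2\gamma/\alpha}.$$

Choosing $\epsilon$ small in terms of $\delta$ completes the proof. □
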